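# Exact Classification Under Human Assistance at Nearly Every Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier together with the set of samples it hands to human experts is NP-hard, and existing efficient methods return approximate or locally optimal solutions. We show that, when experts charge a price per prediction, this hardness is confined to a small set of prices. More specifically, take any dataset of $N$ samples, any kernel, any convex Lipschitz margin loss and any submodular human error function. Outside a set of prices of total length $\delta$, a global optimum can be found in randomized time $(N/\delta)^{O(1+k/\delta)}$. Here $k$ is the squared feature radius divided by the product of the regularization parameter and a lower bound on the automation level. Nothing is assumed about the distribution of the data or of the human errors. The algorithm is alternating minimization with decaying Gaussian noise. Under the randomized exponential time hypothesis, the exponent $k/\delta$ is optimal up to a constant, already for linear support vector machines. Under a quota on the outsourced samples, the problem is NP-hard on a whole interval of prices, but the same algorithm solves it exactly if the human errors have bounded conditional densities.

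## 1 Introduction

A classifier that shares its workload with human experts need not be accurate everywhere. It can leave some cases to the experts and specialize on the others [1, 2, 3]. This makes training circular: the best cases to outsource depend on the classifier, and the best classifier depends on which cases are outsourced.

De, Okati, Zarezade and Gomez-Rodriguez [1] formalized this as a joint minimization over a margin-based classifier and a set $S$ of outsourced training samples. For support vector machines (SVMs), they wrote the benefit of outsourcing as $g(S)-c(S)$, the reduction in machine loss minus the human error. They proved that a greedy algorithm attains $(1-e^{-\gamma})g(\mathrm{OPT})-c(\mathrm{OPT})$, where their bound on $\gamma$ decays like $1/N$ for SVMs with offset. They also asked for methods that handle other convex losses and correlated annotations. Related approaches include consistent surrogate losses [4], alternating schemes that need not reach the optimum [5], and mixed-integer programs with no polynomial time bound [6]. None of these computes the optimal division of work efficiently.

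Our starting point is the reason given in [1] for limiting $|S|$, namely that experts are paid per prediction. We put this price into the objective and study the problem as the price varies.

- **An exact algorithm.** On every instance, noisy alternating minimization with restarts finds a global optimum in polynomial time at nearly every price (Theorem 4). The human errors may be adversarial, and they may interact through any submodular function.
- **A matching lower bound.** The trade-off between the running time and the length of the excluded set of prices is optimal, up to a constant in the exponent (Theorem 6).
- **Quotas.** Under a constraint $|S|\le n$, varying the price does not remove the hardness (Theorem 1). However, the algorithm is exact under a quota if the human errors are noisy, as they are in the synthetic experiments of [1] (Theorem 5).

The exponent does not depend on the dimension. It does grow as the regularization weakens, a regime in which the guarantees of [1] also degrade, and Theorem 6 shows that this is unavoidable.

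**Further related work.** With additive human errors and no quota, the objective is a sum of clipped convex functions. Such sums include the ramp-loss SVM and are usually minimized heuristically [7, 8]. Adding decaying noise to an alternating scheme is an old heuristic, used for example in vector quantization [9]. Our contribution is its analysis.

Smoothed analysis [10, 11] obtains exact polynomial-time algorithms by perturbing many coefficients independently, and Theorem 5 uses the isolation argument of [11, 12]. Certified algorithms [13] return the optimum of an instance in which many weights have been changed. In contrast, Theorem 4 leaves the instance untouched and varies a single scalar. Its proof borrows an idea from statistical physics, where convexity of the free energy in one parameter controls fluctuations for most values of that parameter [14]. Finally, the lower bound rests on the hardness of finding cliques of fixed size [15, 16].

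## 2 Problem Formulation

Let $\mathcal V$ index $N$ training samples. Sample $i$ has a feature vector $x_i$ in a Hilbert space, with $\|x_i\|\le\kappa$. For a kernel method, $x_i$ is the image of the sample under the feature map. As in [1], the machine loss on sample $i$ is

$$\ell_i(w,b)=\lambda\|w\|^2+\phi_i(\langle w,x_i\rangle+b),\qquad \lambda>0 .$$

We allow any convex, 1-Lipschitz functions $\phi_i:\mathbb R\to[0,\infty)$. The hinge loss $\phi_i(s)=[1-y_is]_+$ gives SVMs, and the logistic loss is another example. The offset $b$ ranges over $[-B,B]$, so $B=0$ gives classifiers without offset. For the hinge loss, $B=1+\kappa^2/\lambda$ is equivalent to an unrestricted offset (Fact 1).

Given a human error function $c:2^{\mathcal V}\to\mathbb R$ and a price $\tau\ge0$ per outsourced sample, the objective is

$$F_\tau(S,w,b)=\sum_{i\notin S}\ell_i(w,b)+c(S)+\tau|S| .\tag{1}$$

We minimize it in two models.

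- In the **price model**, every $S\subseteq\mathcal V$ is feasible and $c$ is submodular, i.e., $c(S)+c(S')\ge c(S\cup S')+c(S\cap S')$. This includes additive errors $c(S)=\sum_{i\in S}c_i$. It also allows concave functions of $|S\cap G|$ to be added for arbitrary groups $G$, which models an expert who improves by reviewing related cases together.
- In the **quota model**, $S$ is feasible if $|S|\le n$, and $c$ is additive. With the hinge loss and $\tau=0$, this is the SVM problem of [1].

A solution that is optimal in the price model also minimizes $F_0$ among all solutions that outsource no more samples. It therefore solves the problem of [1] exactly at its own automation level.

Throughout, we fix a lower bound $\rho\in(0,1]$ on the automation level and set

$$k=\frac{\kappa^2}{\lambda\rho}.$$

In the quota model, we require $1\le n\le(1-\rho)N$. In the price model, we call $\tau$ *admissible* if some optimal solution leaves at least $\rho N$ samples to the machine. Raising the price never increases the number of outsourced samples, so the admissible prices form a half-line. The value $\rho=1/2$ covers every quota for which [1] gives a guarantee for soft margin SVMs with offset.

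Running time counts arithmetic operations, random draws, function evaluations, and calls to a solver for the ordinary convex training problem on a given subset. For SVMs, each call is a convex quadratic program. We write $C$ for absolute constants, which may differ between statements.

The hardness proof in [1] uses an unregularized squared loss. The next theorem shows that the quota model is hard even for strongly regularized SVMs (proven in Appendix A).

**Theorem 1.** *Consider the quota model for linear SVMs without offset, with $\kappa^2/\lambda=1$, $c\equiv0$ and $n=N/2$. Finding an optimal set is NP-hard, even on instances whose optimal sets are the same for all $\tau\in[0,1/2]$.*

## 3 An Algorithm with Exact Guarantees for Margin-Based Classifiers

In this section, we first bound the success probability of a simple algorithm in terms of how many outsourcing decisions are nearly tied at the optimum. We then show that, at nearly every price, few of them are.

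**Noisy alternating minimization.** Algorithm 1 repeatedly perturbs the classifier, outsources samples according to the perturbed losses, and retrains on the remaining samples. A vanishing surcharge on the price discourages it from outsourcing too much in early rounds.

> **Algorithm 1: Noisy alternating minimization**
>
> **Input:** an instance, the price $\tau$, the parameter $k$, and a number $L\ge1$.
>
> **Initialize:** set $w_0=0$ and $T=1+\lceil\log_2(121N^2L(1+k))\rceil$, and draw $b$ uniformly from $[-B,B]$.
>
> **For** $t=1,\dots,T$, with $a_t=(1+k)2^{1-t}$:
>
> 1. Draw a standard Gaussian vector $u$ in the span of the $x_i$ and an independent standard Gaussian scalar $u_0$. Set
> $$\tilde\ell_i=\lambda\|w_{t-1}\|^2+a_tu_0+\phi_i\big(\langle w_{t-1}+a_tu/\kappa,\,x_i\rangle+b\big).$$
> 2. Let $S_t$ minimize $\sum_{i\notin S}\tilde\ell_i+c(S)+(\tau+12a_t)|S|$ over feasible sets.
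> 3. Let $w_t$ minimize $\sum_{i\notin S_t}\ell_i(w,b)$, with $w_t=0$ if $S_t=\mathcal V$.
>
> **Return** $S_T$, with the weights and offset that minimize the loss on $\mathcal V\setminus S_T$.

Step 1 needs only the kernel matrix, which is the covariance matrix of $(\langle u,x_i\rangle)_i$. Step 2 amounts to sorting if $c$ is additive. Otherwise it is a submodular minimization, which takes polynomial time [17].

**Gaps and the probability of success.** Let $(S^*,w^*,b^*)$ be optimal. We call $m\in[0,\infty)^{\mathcal V}$ a *gap vector* for this solution if every feasible $S$ satisfies

$$F_\tau(S,w^*,b^*)-F_\tau(S^*,w^*,b^*)\ \ge\sum_{i\in S\triangle S^*}m_i .\tag{2}$$

For example, with additive errors and no quota, $m_i=|\ell_i(w^*,b^*)-c_i-\tau|$ is a gap vector. The harmonic mean of the gaps controls the success probability (proven in Appendix B).

**Theorem 2.** *In either model, suppose that an optimal solution leaves at least $\rho N$ samples to the machine and has a gap vector with $\frac1N\sum_i 1/m_i\le L$. Then Algorithm 1 returns a global optimum with probability at least*

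$$(1+B)^{-1}(2NL)^{-C}e^{-CkL}.$$

**Critical prices.** For a fixed classifier, few samples are nearly tied at a typical price. The difficulty is that the optimal classifier moves with the price, so it might keep many samples nearly tied over a whole range of prices. We now rule this out.

In the price model, let $V(\tau)$ be the minimum of $F_\tau$, defined for all real $\tau$. It is a minimum of finitely many lines with slopes $0,1,\dots,N$. Hence there are numbers $\tau_1,\dots,\tau_N$, possibly repeated, such that

$$V(\tau)=V(\infty)+\sum_{j=1}^N\min\{\tau-\tau_j,0\}.\tag{3}$$

We call them the *critical prices*. They are the prices at which the optimal number of outsourced samples changes, and the algorithm does not need to know them. With the convention $1/0=\infty$, we have the following inequality (proven in Appendix C).

**Proposition 3.** *In the price model, every optimal solution at price $\tau$ has a gap vector with*

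$$\sum_{i\in\mathcal V}\frac1{m_i}\ \le\ \sum_{j=1}^N\frac1{|\tau-\tau_j|}.$$

The critical prices do not move with $\tau$, so the right-hand side is small for most $\tau$. This gives our main result (also proven in Appendix C).

**Theorem 4.** *For every instance of the price model and every $\delta\in(0,1]$, there is a union $X$ of at most $N$ intervals, of total length at most $\delta$, with the following property. At every admissible price $\tau\notin X$, Algorithm 1 with $L=1+\frac4\delta\ln\frac{4N}\delta$ returns a global optimum with probability at least*

$$p=(1+B)^{-1}(4N/\delta)^{-C(1+k/\delta)} .$$

*In particular, the best of $\lceil N/p\rceil$ independent runs is a global optimum with probability at least $1-e^{-N}$.*

Thus, a price drawn uniformly from any admissible interval of length $10\delta$ is tractable with probability at least $9/10$, whatever the data. For fixed $k$ and $B$, taking $\delta=1/\log N$ gives quasi-polynomial time outside a set of prices of vanishing length.

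Theorem 4 also holds if the regularizer is charged for all $N$ samples, in which case $k=\kappa^2/\lambda$ and admissibility is not needed (see the end of Appendix B). With $c\equiv0$, that objective is $\lambda N\|w\|^2+\sum_i\min\{\phi_i(\langle w,x_i\rangle+b),\tau\}$. So the ramp-loss SVM [8] can be trained to global optimality, within the same time bound, at nearly every clipping level.

**Quotas with noisy experts.** In the quota model, randomness in the human errors can supply the gaps (proven in Appendix D).

**Theorem 5.** *In the quota model, fix the features and losses. Suppose that each $c_i$, conditioned on all the other human errors, has density at most $\nu$, where $\nu\ge1$. Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$ over the human errors, Algorithm 1 with $L=\frac{8\nu}\epsilon(1+\ln\frac{2N}\epsilon)$ returns a global optimum with probability at least*

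$$(1+B)^{-1}(2\nu N/\epsilon)^{-C(1+k\nu/\epsilon)} .$$

The synthetic experts in [1] satisfy this assumption with $\nu=1$. For worst-case errors, we can add independent uniform noise from $[0,\eta]$, with $\eta\le1$, to each $c_i$. This raises the objective of every set $S$ by an amount in $[0,\eta|S|]$. Hence, in time $(1+B)(N/\eta)^{O(1+k/\eta)}$, we obtain with high probability a feasible set with

$$g(S)-c(S)\ \ge\ g(\mathrm{OPT})-c(\mathrm{OPT})-\eta\,|\mathrm{OPT}|,$$

which no longer involves the factor $1-e^{-\gamma}$.

**Proof sketch of the key results.** For Theorem 2, suppose that noise of size $a$ were centered at the optimal classifier. Then, up to Gaussian tails, only the $N(a)$ samples with gap $O(a)$ could be misassigned, at a total cost $O(aN(a))$. Retraining cannot go below the global optimum, so by strong convexity the new classifier stays close to $w^*$. The next perturbation therefore behaves as if it were centered at $w^*$, at a loss of a factor $\exp(O(1+kN(a)/(Na)))$ in probability. Summed over dyadic $a$, the ratios $N(a)/a$ give $O(\sum_i1/m_i)$.

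For Proposition 3, freeze the optimal classifier and vary the price. The resulting value function lies above $V$ and touches it at $\tau$, so it cannot bend more than $V$ does around $\tau$. Its kinks lie at distances $m_i$ from $\tau$, while those of $V$ lie at distances $|\tau-\tau_j|$.

## 4 A Matching Lower Bound for Support Vector Machines

The randomized exponential time hypothesis (ETH) states that, for some $\epsilon>0$, no bounded-error randomized algorithm solves 3-SAT on $m$ variables in time $O(2^{\epsilon m})$. Under it, the exponent in Theorem 4 is optimal (proven in Appendix E).

**Theorem 6.** *Assume the randomized ETH. There is an absolute constant $\epsilon_0>0$ such that the following holds for $\rho=1/2$ and all fixed rational $k>0$ and $\delta\in(0,1/200]$ with $k/\delta\ge1/\epsilon_0$.*

*Consider instances of the price model with parameter $k$, given by linear SVMs without offset and additive human errors, in which all prices are admissible. No randomized algorithm that runs in time $O(I^{\epsilon_0k/\delta})$ on inputs of length $I$ can, on every such instance, find an optimal set with probability at least $2/3$ at every rational price outside a union of at most $N$ intervals of total length at most $\delta$.*

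In particular, for every fixed $k$, no polynomial-time algorithm works at all prices. The reduction must remain hard throughout an interval of prices. To achieve this, it uses human errors with an exponential profile, for which a change of price merely rescales the objective near $w=0$.

## 5 Conclusions

We have shown that classification under human assistance can be solved exactly at nearly every price, for all convex Lipschitz margin losses and all submodular human errors. We have also determined the optimal exponent of the running time up to a constant.

The results have limits. They concern the training objective and do not address the model that routes unseen samples. The constants in our analysis are large, and we have not evaluated the algorithm empirically. Moreover, the algorithm does not detect whether a given price is exceptional, and a version that certifies optimality would be valuable. Finally, fatigue makes human errors supermodular. A quota is the extreme case, so Theorem 1 suggests that fatigue requires further assumptions.

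## Appendix A: Proof of Theorem 1

Deciding whether a graph on $N$ vertices has a clique of size $N/2$ is NP-complete. Let $x_i$ be the indicator vector of the edges at vertex $i$, padded with private coordinates so that it has exactly $N$ ones. Set $y_i=1$ and $\lambda=N=\kappa^2$.

Suppose that the machine keeps a set $K$ of $M\ge N/2$ vertices spanning $e(K)$ edges. Replacing each hinge by its linear lower bound gives the loss $\lambda M\|w\|^2+M-\sum_{i\in K}\langle w,x_i\rangle$, which is minimized at $w=\sum_{i\in K}x_i/(2\lambda M)$. There, $\langle w,x_i\rangle\le1/2$ for all $i$, so the lower bound is attained. Since $\|\sum_{i\in K}x_i\|^2=NM+2e(K)$, the objective equals

$$\tau N-\frac14+(1-\tau)M-\frac{e(K)}{2NM}.$$

The last fraction lies in $[0,1/4)$. So, for every $\tau\in[0,1/2]$, the optimal sets $K$ are those of size $N/2$ that maximize $e(K)$. ∎

## Appendix B: Proof of Theorem 2

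Let $(S^*,w^*,b^*)$ be the solution in the statement. Write $\ell_i^*=\ell_i(w^*,b^*)$, $f(S)=F_\tau(S,w^*,b^*)$ and $M=N-|S^*|\ge\rho N$. By the hypothesis and the choice of $T$,

$$\min_i m_i\ge\frac1{NL},\qquad \frac1{242N^2L}<a_T\le\frac1{121N^2L}.\tag{4}$$

Let $\beta=a_T^2/(1+k)$. With probability at least $\beta/(1+2B)$, the initial offset satisfies $|b-b^*|\le\beta$. Fix such a $b$.

**Recentering the noise.** In round $t$, write $a=a_t$ and define

$$\Delta_t=\frac1a\Big(\kappa(w_{t-1}-w^*),\ \lambda\|w_{t-1}\|^2-\lambda\|w^*\|^2\Big),\qquad (z,z_0)=(u,u_0)+\Delta_t .$$

By Fact 1, both $w_{t-1}$ and $w^*$ lie in the span of the $x_i$, and $\lambda(\|w_{t-1}\|+\|w^*\|)\le\kappa$. Therefore

$$\|\Delta_t\|^2\le 2\kappa^2\|w_{t-1}-w^*\|^2/a_t^2 .\tag{5}$$

With $Z_i=\langle z,x_i\rangle/\kappa$, the perturbed losses are

$$\tilde\ell_i=\lambda\|w^*\|^2+az_0+\phi_i(\langle w^*,x_i\rangle+aZ_i+b).$$

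**Good rounds.** Let $Y=2(|Z|+14)$ for a standard Gaussian scalar $Z$, so that $\mathbb EY\le30$ and $\mathbb EY^2\le900$. Define $\Psi(a)=\sum_i\mathbb E[aY-m_i]_+$. Call round $t$ *good* if

$$|z_0|\le1,\qquad \sum_{i\notin S^*}|Z_i|\le4M,\qquad \sum_i\big[2a(|Z_i|+14)-m_i\big]_+\le4\Psi(a).$$

These conditions describe a fixed set of values of $(z,z_0)$. If $(z,z_0)$ were standard Gaussian, each $Z_i$ would be a centered Gaussian of variance at most one. Each of the last two conditions would then fail with probability at most $1/4$, by Markov's inequality. Independently, the first would hold with probability above $2/3$. The set therefore has standard Gaussian measure at least $1/3$, and Fact 2 gives

$$\Pr[\text{round } t\text{ is good}\mid\text{earlier rounds}]\ \ge\ \tfrac19e^{-\|\Delta_t\|^2}.\tag{6}$$

In the next three steps, assume that round $t$ is good.

**The outsourced set is nearly optimal.** Put $\xi_i=\tilde\ell_i-\ell_i^*-12a$. Then $S_t$ minimizes $f(S)-\sum_{i\in S}\xi_i$ over feasible sets. Since $\phi_i$ is 1-Lipschitz and $\beta\le a$,

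$$|\tilde\ell_i-\ell^*_i|\le a(|Z_i|+2).\tag{7}$$

Hence $\xi_i\le a(|Z_i|-10)$ and $|\xi_i|\le a(|Z_i|+14)$. Let $R_t=f(S_t)-f(S^*)$ and $D_t=S_t\triangle S^*$. Comparing $S_t$ with $S^*$ gives $R_t\le\sum_{i\in D_t}|\xi_i|$, while Eq. 2 gives $R_t\ge\sum_{i\in D_t}m_i$. Thus

$$R_t=2R_t-R_t\le\sum_{i\in D_t}(2|\xi_i|-m_i)\le4\Psi(a_t).\tag{8}$$

**The machine keeps at least $\rho N/2$ samples.** In the quota model, this follows from feasibility. In the price model, $f$ is submodular. Let $A=S_t\setminus S^*$. We use, in order, the optimality of $S^*$, submodularity, the optimality of $S_t$, and goodness:

$$0\le f(S_t\cup S^*)-f(S^*)\le f(S_t)-f(S_t\cap S^*)\le\sum_{i\in A}\xi_i\le a(4M-10|A|).$$

So $|A|\le M/2$, and $N-|S_t|\ge M-|A|\ge\rho N/2$.

**The retrained classifier is close to $w^*$.** The function $F_\tau(S_t,\cdot,b)$ is $2\lambda(N-|S_t|)$-strongly convex and is minimized at $w_t$. Its minimum is at least the global optimum $f(S^*)$, and its value at $w^*$ is at most $f(S_t)+N\beta$. Consequently,

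$$\frac{\lambda\rho N}2\|w_t-w^*\|^2\le R_t+N\beta .$$

Together with Eqs. 5 and 8 and $a_{t+1}=a_t/2$, this yields

$$\|\Delta_{t+1}\|^2\le\frac{64k\,\Psi(a_t)}{Na_t^2}+\frac{16k\beta}{a_t^2}.\tag{9}$$

**Combining the rounds.** Eq. 5 and Fact 1 give $\|\Delta_1\|^2\le k^2/(2a_1^2)\le1$. Since the $a_t$ form a geometric sequence with ratio $1/2$,

$$\sum_t\frac{[a_tY-m_i]_+}{a_t^2}\le\sum_{t:\,a_t>m_i/Y}\frac Y{a_t}\le\frac{2Y^2}{m_i}.$$

Taking expectations and summing over $i$ gives $\sum_t\Psi(a_t)/a_t^2\le1800NL$. Also, $\sum_{t<T}16k\beta/a_t^2\le 16k\beta/(3a_T^2)\le6$. The right-hand side of Eq. 9 is deterministic, so we can multiply the bounds in Eq. 6. Including the choice of $b$, all rounds are good with probability at least

$$\frac{\beta}{1+2B}\cdot9^{-T}\cdot\exp(-7-115200\,kL).$$

By Eq. 4, the definition of $T$ and $1+k\le e^{kL}$, this is at least $(1+B)^{-1}(2NL)^{-C}e^{-CkL}$.

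If the last round is good, Eqs. 4 and 8 give $R_T\le120Na_T<\min_im_i$. Eq. 2 then forces $S_T=S^*$, and the final training step returns a global optimum. ∎

**Remark on precision.** Since $\beta\le a_t/2$, Eq. 7 remains true if each $\tilde\ell_i$ is computed with error at most $a_t/2$. The offset may also be drawn from a grid. So, for SVMs with rational data, polynomially many bits suffice.

**Remark on the regularizer.** Suppose that Eq. 1 charges $\lambda N\|w\|^2$ regardless of $S$. Drop $\lambda\|w\|^2$ from $\ell_i$ and $\tilde\ell_i$, and retrain with the new regularizer. Fact 1 still holds, the last coordinate of $\Delta_t$ becomes zero, and the objective is always $2\lambda N$-strongly convex. The proof then needs no bound on the number of kept samples and applies with $k=\kappa^2/\lambda$. Appendix C is unchanged.

## Appendix C: Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** Let $(S^*,w^*,b^*)$ be optimal at price $\tau$. The function

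$$f(S)=F_\tau(S,w^*,b^*)-F_\tau(\emptyset,w^*,b^*)$$

is submodular, vanishes at $\emptyset$, and is minimized by $S^*$. Let $v$ be the vector given by Fact 3. For every real $s$,

$$\min_S\,\{f(S)+s|S|\}=\sum_i\min\{v_i+s,0\}.\tag{10}$$

Indeed, $f(S)\ge v(S)$ shows that the left side is at least the right side, and $S=\{i:v_i<-s\}$ attains equality.

At $s=0$, we obtain $v(S^*)\le f(S^*)=\sum_i\min\{v_i,0\}$. Hence $f(S^*)=v(S^*)$, and $S^*$ contains every $i$ with $v_i<0$ and none with $v_i>0$. It follows that

$$f(S)-f(S^*)\ge v(S)-v(S^*)=\sum_{i\in S\triangle S^*}|v_i| ,$$

so $m_i=|v_i|$ is a gap vector.

Next, let $W(s)=\min_SF_{\tau+s}(S,w^*,b^*)$. Then $W(0)=V(\tau)$, and $W(s)\ge V(\tau+s)$ for all $s$. By Eqs. 10 and 3, every $a>0$ satisfies

$$\begin{aligned}\sum_i[a-m_i]_+&=2W(0)-W(a)-W(-a)\\&\le2V(\tau)-V(\tau+a)-V(\tau-a)=\sum_j\big[a-|\tau-\tau_j|\big]_+ .\end{aligned}$$

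Multiply by $2/a^3$ and integrate over $a>0$. The claim follows because $\int_0^\infty2[a-m]_+a^{-3}\,da=1/m$ for every $m\ge0$. ∎

**Proof of Theorem 4.** Let $U(\tau)=\frac1N\sum_j1/|\tau-\tau_j|$ and $X=\{\tau:U(\tau)>L\}$. The function $U$ is convex between consecutive critical prices, is infinite at them, and decreases away from the outermost ones. So each component of $X$ contains a critical price, and there are at most $N$ components.

Let $\mu=\delta/(4N)$. The prices within distance $\mu$ of a critical price have total length at most $\delta/2$. At all other prices, $U\le1+U_1$, where

$$U_1(\tau)=\frac1N\sum_j\frac{\mathbf 1[\mu\le|\tau-\tau_j|\le1]}{|\tau-\tau_j|},\qquad\int_{\mathbb R} U_1(\tau)\,d\tau=2\ln\frac1\mu .$$

By Markov's inequality, the set where $U_1>L-1=\frac4\delta\ln\frac1\mu$ has length at most $\delta/2$. Hence $X$ has length at most $\delta$.

At an admissible $\tau\notin X$, Proposition 3 supplies the gap vector required by Theorem 2. Substituting the value of $L$ gives the stated probability. ∎

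## Appendix D: Proof of Theorem 5

Let $\zeta_i$ be the absolute difference between the best feasible objective value with $i\in S$ and the best with $i\notin S$. Given the other human errors, the first is $c_i$ plus a constant and the second is constant. Therefore $\Pr[\zeta_i\le a]\le2\nu a$.

Fix an optimal solution and let $v_i=\ell_i(w^*,b^*)-c_i-\tau$. Then $F_\tau(S,w^*,b^*)$ is a constant minus $v(S)=\sum_{i\in S}v_i$. Moreover, $\zeta_i\le v(S^*)-v(S)$ for every feasible $S$ that disagrees with $S^*$ at $i$. We construct a gap vector with $m_i\ge\zeta_i/2$.

*Case (a): $|S^*|<n$.* Any single decision can be reversed without violating the quota. So $m_i=|v_i|$ is a gap vector, and $\zeta_i\le m_i$.

*Case (b): $|S^*|=n$.* Let $v^+=\min_{i\in S^*}v_i$ and $v^-=\max(\{0\}\cup\{v_i:i\notin S^*\})$. Optimality gives $v^+\ge v^-\ge0$. Set $s=(v^++v^-)/2$ and $m_i=|v_i-s|$, so that $m_i\ge(v^+-v^-)/2$. Every feasible $S$ satisfies

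$$v(S^*)-v(S)=\sum_{i\in S\triangle S^*}m_i+s(n-|S|),$$

so $m$ is a gap vector. If $i\in S^*$, removing it and adding the best replacement, if any helps, costs $v_i-v^-\le2m_i$. If $i\notin S^*$, exchanging it with the worst member of $S^*$ costs $v^+-v_i\le2m_i$. Thus $\zeta_i\le2m_i$.

Finally, let $\mu=\epsilon/(4\nu N)$. With probability at least $1-\epsilon/2$, all $\zeta_i\ge\mu$. In addition,

$$\mathbb E\,\frac{\mathbf 1[\zeta_i\ge\mu]}{\zeta_i}\le\int_0^{1/\mu}\min\Big\{1,\frac{2\nu}y\Big\}\,dy=2\nu\Big(1+\ln\frac{2N}\epsilon\Big).$$

By Markov's inequality and a union bound, $\frac1N\sum_i1/m_i\le\frac2N\sum_i1/\zeta_i\le L$ with probability at least $1-\epsilon$. Theorem 2 completes the proof. ∎

## Appendix E: Proof of Theorem 6

Set

$$d=\Big\lfloor\frac k{400\delta}\Big\rfloor,\qquad r=d-1,\qquad\lambda=\frac{2d}k,\qquad\theta=2\lambda .$$

If $\epsilon_0$ is small, then $r$ is large and $1\le\theta\le1/(100\delta)$. We reduce from deciding whether a graph on the vertices $0,\dots,v-1$ has a clique of size $r$. Asymptotic notation refers to $v\to\infty$, with constant factors depending on $k$ and $\delta$.

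**Encoding the graph.** Let $q=4v^3$, and give vertex $x$ the code $e_x=x+2vx^2$. A sum $e_x+e_y$ is less than $q$ and determines both $x+y$ and $x^2+y^2$, so it determines $\{x,y\}$.

A *test* is a set $P\subseteq\{1,\dots,r\}$ with $|P|\le2$. Let $n_0$ be the number of tests. Assign to each test a set of residues modulo $q$:

$$A_\emptyset=\{0\},\qquad A_{\{j\}}=\{e_x:x\text{ is a vertex}\},\qquad A_{\{j,j'\}}=\{e_x+e_y:xy\text{ is an edge}\}.$$

The feature vectors are the points $\sigma\in\{\pm1\}^d$, with coordinates indexed by $0,\dots,r$, and all labels are $+1$. Thus $\kappa^2=d$ and $\kappa^2/(\lambda\rho)=k$. Test $P$ is attached to the vector $\sigma^P$ that equals $-1$ exactly on $P$.

**The human errors.** Let $s_0=1-1/(2\theta)$ and $s_1=s_0+(\ln2)/\theta$. Define

$$G(s)=s_0+\frac{1-e^{-\theta(s-s_0)}}\theta .$$

On $[s_0,s_1]$, the slope of $G$ falls from $1$ to $1/2$ and $G''\le-\theta/2$. Let $\bar G$ equal $G$ on this interval and continue along the tangent lines outside it. By concavity, $\bar G\ge G$ everywhere.

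Let $J=[1-0.3/\theta,\,1+0.1/\theta]$, which lies inside $(s_0,s_1)$. Set $h=v^{-7}$ and $\alpha=\theta h^2/1000$. Let $\omega(t)=\cos^2(4\pi t)$ for $|t|\le1/8$, and $\omega(t)=0$ otherwise. For each test $P$, define

$$\psi_P(s)=\sum_{\substack{l\in\mathbb Z:\ lh\in J,\\ l\bmod q\,\in A_P}}\omega(s/h-l)\ \in[0,1].$$

Set $G_\sigma=\bar G-\alpha\psi_P$ if $\sigma=\sigma^P$, and $G_\sigma=\bar G$ for all other $\sigma$.

The function $\omega$ is continuously differentiable, with $|\omega''|\le32\pi^2<316$ away from two points. For large $v$, each $\psi_P$ is supported inside $(s_0,s_1)$. Therefore $G_\sigma$ is concave, equals $s$ for $s\le s_0$, and has slope $1/2$ for $s\ge s_1$. In particular, it is increasing, and

$$G_\sigma(s)=\tfrac12s+\tfrac12\mathbb E\min\{s,H_\sigma\},\tag{11}$$

where $H_\sigma\in[s_0,s_1]$ is the random variable with $\Pr[H_\sigma>s]=2G_\sigma'(s)-1$.

Let $Q=v^{15}$. For each $\sigma$, create $2Q$ samples with feature vector $\sigma$. Half of them have human error $2+k$. The other half have as human errors the quantiles of $H_\sigma$ at the levels $(j-\frac12)/Q$, for $j=1,\dots,Q$, computed to accuracy $1/Q$ by bisection. The instance has $N=2^{d+1}Q$ samples and length $O(v^{16})$, and it does not depend on the price.

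**The optimal value.** By Fact 1, a trained classifier has loss below $2+k$ on every sample. So an optimal solution never outsources a sample with error $2+k$, and all prices are admissible. Let $\ell_\sigma(w)$ be the machine loss at $\sigma$. Minimizing over the remaining outsourcing decisions and using Eq. 11,

$$\frac{V(\tau)}N=\tau+\min_w\ 2^{-d}\sum_\sigma G_\sigma\big(\ell_\sigma(w)-\tau\big)\pm O(v^{-15}).\tag{12}$$

Fix $\tau\in[0,20\delta)$, so that $\tau<0.2/\theta$. Let

$$s_\sigma=\lambda\|w\|^2+1-\langle w,\sigma\rangle-\tau,$$

and abbreviate $s_P=s_{\sigma^P}$. We have $s_\sigma\le\ell_\sigma(w)-\tau$, with equality when $w$ is small. Also,

$$s_P=s_\emptyset+2\sum_{j\in P}w_j .\tag{13}$$

Since $\theta\lambda=\theta^2/2$, averaging over the cube gives

$$2^{-d}\sum_\sigma G(s_\sigma)=G(1-\tau)+\frac{e^{-\theta(1-\tau-s_0)}}\theta\Big(1-\prod_{j=0}^re^{-\theta^2w_j^2/2}\cosh(\theta w_j)\Big).\tag{14}$$

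The last term is nonnegative because $\cosh t\le e^{t^2/2}$, and it is $O(\|w\|^4)$ near zero.

*Case (a): the graph has a clique $x_1,\dots,x_r$.* Set $w_j=he_{x_j}/2$ for $j\ge1$. As $w_0$ ranges over $[-qh,qh]$, the value $s_\emptyset$ covers an interval of length at least $2qh$. Choose $w_0$ so that $s_\emptyset$ is a multiple of $qh$. Then $\|w\|=O(v^{-4})$, so every $s_\sigma$ lies in $J$ for large $v$. By Eq. 13, $\psi_P(s_P)=1$ for all tests. Eqs. 12 and 14 give

$$V(\tau)/N\le\tau+G(1-\tau)-2^{-d}\alpha n_0+O(v^{-15}).$$

*Case (b): the graph has no such clique.* Suppose that some $w$ has $\psi_P(s_P)>0$ for all tests. Then each $s_P/h$ is within $1/8$ of an integer $l_P$ whose residue lies in $A_P$. By Eq. 13, the integer

$$l_{\{j,j'\}}-l_{\{j\}}-l_{\{j'\}}+l_\emptyset$$

has absolute value at most $1/2$, so it is zero. Define $x_j$ by $l_{\{j\}}\equiv e_{x_j}\pmod q$. Then $e_{x_j}+e_{x_{j'}}\in A_{\{j,j'\}}$ for all $j\ne j'$, so the $x_j$ form a clique, a contradiction.

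Hence $\sum_P\psi_P(s_P)\le n_0-1$ for every $w$. Using the monotonicity of $G_\sigma$, the inequality $\bar G\ge G$, and Eqs. 12 and 14,

$$V(\tau)/N\ge\tau+G(1-\tau)-2^{-d}\alpha(n_0-1)-O(v^{-15}).$$

Since $\alpha=\Theta(v^{-14})$, the two cases are separated at every price in $[0,20\delta)$.

**The reduction.** Suppose that an algorithm as in the theorem exists. Draw $\tau$ uniformly from the $20N$ multiples of $\delta/N$ in $[0,20\delta)$. The excluded intervals contain at most $2N$ of these prices. Run the algorithm and compute the objective value of its output by convex quadratic programming. Accept if this value, divided by $N$, is below

$$\tau+G(1-\tau)-2^{-d}\alpha\big(n_0-\tfrac12\big),$$

where the threshold is computed to accuracy $v^{-15}$.

For large $v$, we accept with probability at least $\frac9{10}\cdot\frac23$ in case (a), and never in case (b). Repetition reduces the error. Since $k/\delta\le400(r+2)$, the running time is $O(v^{6400\epsilon_0(r+2)}+v^{C})$. For a sufficiently small absolute constant $\epsilon_0$, this contradicts Fact 4. ∎

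## Appendix F: Facts

**Fact 1.** *If $w$ minimizes $\sum_{i\in K}\ell_i(\cdot,b)$ for a nonempty $K$, then $w$ lies in the span of the $x_i$ and $\|w\|\le\kappa/(2\lambda)$. For the hinge loss, restricting to $|b|\le1+\kappa^2/\lambda$ does not change the optimal loss.*

*Proof.* The optimality condition reads $2\lambda|K|w=-\sum_{i\in K}s_ix_i$, with subgradients $|s_i|\le1$. This proves the first claim and gives $|\langle w,x_i\rangle|\le\kappa^2/(2\lambda)$. Hence clipping $b$ to the stated range increases no hinge loss. ∎

**Fact 2.** *Let $P_\Delta$ be the Gaussian measure with mean $\Delta$ and identity covariance. Every measurable set $E$ satisfies $P_\Delta(E)\ge P_0(E)^2e^{-\|\Delta\|^2}$.*

*Proof.* By the Cauchy–Schwarz inequality, $P_0(E)^2\le P_\Delta(E)\int(dP_0/dP_\Delta)^2\,dP_\Delta=P_\Delta(E)e^{\|\Delta\|^2}$. ∎

**Fact 3** (Fujishige [18]). *Let $f$ be submodular with $f(\emptyset)=0$, and let $v$ be the minimum-norm point of its base polytope. Then $v(S)=\sum_{i\in S}v_i\le f(S)$ for every $S$, with equality for every set of the form $\{i:v_i<s\}$.*

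If $f$ is additive, then simply $v_i=f(\{i\})$.

**Fact 4** ([15, 16]). *Under the randomized ETH, there is an $\epsilon>0$ such that, for every sufficiently large fixed $r$, no bounded-error randomized algorithm decides in time $O(v^{\epsilon r})$ whether a graph on $v$ vertices has a clique of size $r$.*

*Proof.* By [15], the hypothesis rules out time $O(2^{\epsilon'm})$ for 3-coloring graphs on $m$ vertices, for some $\epsilon'>0$. Split the vertices into $r$ nearly equal groups. Create one node for each proper coloring of each group, and join compatible colorings of different groups. The new graph has at most $r3^{\lceil m/r\rceil}$ nodes, and it has a clique of size $r$ exactly when the original graph is 3-colorable. The claim follows with $\epsilon=\epsilon'/2$. ∎
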